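# A SHARP APPROXIMATE MAX-FLOW MIN-CUT THEOREM FOR NETWORK INTERDICTION GAMES WITH MANY INTERDICTORS

Claude

*Autonomous unpublished manuscript*

An evader chooses a path between two nodes of a network, and an opponent places $m$ interdictors on the arcs, possibly several on one arc. Each arc has its own detection probability. Washburn and Wood solved this zero-sum game with a maximum flow, provided that $m$ times the optimal one-interdictor strategy puts at most one interdictor on each arc. We give a flow-cut theorem that needs no such proviso. When detections are independent, a minimum cut with suitable capacities guarantees a detection probability $w^*$, and the corresponding flow holds that probability to at most $\rho w^*$, where $\rho=(5\sqrt5-9)/2<1.0902$. Both strategies are found in time polynomial in $m$ and the size of the network. The interdictors therefore obtain more than $0.917$ of the value of the game, compared with $1-1/e\approx0.632$ from standard rounding. The constant $\rho$ is sharp for strategies confined to one minimal cut, and approximating the value within some fixed factor greater than 1 is NP-hard. For Washburn and Wood's model of dependent detections, we give an efficiently sampled strategy that obtains more than $0.678$ of the value.

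---

This paper studies the following contest. An evader travels from node $s$ to node $t$ of a directed network. Without seeing his route, a coordinator assigns $m$ interdictors to arcs. An interdictor on arc $k$ detects an evader who uses that arc with probability $p_k$. Both sides may randomize. The coordinator maximizes the probability of at least one detection, and the evader minimizes it. Each side may have exponentially many pure strategies.

Washburn and Wood (1995) showed that for $m=1$ the value is $1/f$, where $f$ is the maximum flow under capacities $1/p_k$. An optimal inspection strategy $\mathbf x^*$ uses each arc $k$ of a minimum cut with probability $1/(p_kf)$. Their Theorem 3 extends this solution to $m$ interdictors when $m\mathbf x^*\le\mathbf 1$. That condition fails as soon as one arc of the cut has $p_k<m/f$. For such cases they outline a linear programming method that succeeds when its solution happens to lie on a cut, and they leave open the problem of finding an efficient method with a guarantee.

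The general guarantees that we know from later work do not exceed $1-1/e$. Tsai et al. (2010) optimize inspection marginals in a related checkpoint game and then sample from them, and Jain et al. (2011) solve that game exactly without a polynomial time bound. For zero-sum games with submodular payoffs, Wilder (2018) obtains essentially the factor $(1-1/e)^2$, or $1-1/e$ given a stronger best-response oracle. In the present game with independent detections, $1-1/e$ already follows by drawing each interdictor's arc independently from $\mathbf x^*$. Dahan, Amin and Jaillet (2022) and Matuschke (2022, 2023) decompose marginals without loss for perfect inspections and structured path requirements, and Matuschke (2022) notes the factor $1-1/e$ for general requirements. For the different problem of destroying arcs to reduce a flow, Bertsimas, Nasrabadi and Orlin (2016) derive approximation bounds from a parametric flow, and Matuschke (2025) proves hardness results.

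Our main result removes the condition $m\mathbf x^*\le\mathbf 1$ for independent detections, at the price of a factor

$$\rho=\frac{5\sqrt5-9}{2}=1.09016\ldots$$

The capacity of an arc becomes the average number of interdictors needed to reach a target detection level on that arc. When $m\mathbf x^*\le\mathbf 1$, this construction returns the exact value and the inspection strategy of Washburn and Wood. In all cases it gives each player a strategy within the factor $\rho$ of optimal. Interdictors are allowed to share an arc throughout.

Section 1 fixes notation. Section 2 constructs the two strategies and proves the main theorem. Section 3 shows that its constant is sharp and that some constant loss is unavoidable unless P = NP. Section 4 improves on $1-1/e$ for dependent detections, and Section 5 lists what remains open.

## 1. DEFINITIONS AND NOTATION

Let $G=(N,A)$ be a directed network, possibly with parallel arcs. Let $L\ne\emptyset$ be its set of simple $s$-$t$ paths, and let $A(l)$ be the arc set of $l\in L$. The forward arcs of an $s$-$t$ cut $C$ form the set $A_C$. The equations $F\mathbf y=\mathbf b$ say that $\mathbf y$ sends one unit of flow from $s$ to $t$. Decomposing such a flow $\mathbf y\ge\mathbf 0$ and discarding cycles gives a distribution on at most $|A|$ simple paths that uses arc $k$ with probability at most $y_k$ (Ford and Fulkerson 1962).

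The probabilities $p_k\in(0,1]$ are rational. A pure strategy for the coordinator **P1** is a nonnegative integer vector $\mathbf z$ with $\sum_kz_k\le m$. Idle interdictors never help, so allowing them does not change the value. A pure strategy for the evader **P2** is a path $l\in L$. The game with payoff $POF$ is denoted $Q_{m,POF}$, and we use the payoffs

$$IND(\mathbf z,l)=1-\prod_{k\in A(l)}(1-p_k)^{z_k},$$

$$ARC(\mathbf z,l)=\max_{k\in A(l)}\bigl(1-(1-p_k)^{z_k}\bigr),$$

$$MAX(\mathbf z,l)=\max_{k\in A(l)}p_k\min\{z_k,1\},$$

with $0^0=1$. The first and third are Washburn and Wood's payoffs for independent and dependent detections. The second counts only the best-guarded arc of the path.

"Polynomial time" means polynomial in $m$ and the encoding length of $(G,\mathbf p)$. Even on a single arc, the exact value of $Q_{m,IND}$ can have on the order of $m$ digits.

For $p\in(0,1]$, let $h_p$ interpolate the values $1-(1-p)^j$ linearly:

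$$h_p(j+u)=1-(1-p)^j(1-up),\qquad j=0,1,\ldots,\quad 0\le u\le1 .$$

This function is concave and nondecreasing. It gives the detection probability on an arc whose number of interdictors has mean $j+u$ and is always $j$ or $j+1$. The same interpolation underlies the arc-splitting method of Washburn and Wood. Its inverse is

$$g(p,w)=\min\{x\ge0: h_p(x)\ge w\},\qquad 0\le w\le1,$$

with $g(p,1)=\infty$ for $p<1$. We have $g(p,w)\ge w/p$, with equality when $w\le p$.

## 2. THE INDEPENDENT-DETECTION MODEL

### 2.1. A Cut and a Flow

Let $c(w)$ be the minimum capacity of a cut when arc $k$ has capacity $g(p_k,w)$. Define the *cut level*

$$w^*=\max\{w\in[0,1]:c(w)\le m\}.$$

The *cut strategy* for **P1** takes a minimum cut $C$ at level $w^*$ and puts $x_k=g(p_k,w^*)$ interdictors, on average, on each $k\in A_C$. It is implemented by systematic sampling (Madow 1949). Lay half-open intervals of lengths $x_k$ end to end inside $[0,m)$, draw $U$ uniformly from $[0,1)$, and let $z_k$ count the points $U,U+1,\ldots,U+m-1$ in interval $k$. Then $z_k\in\{\lfloor x_k\rfloor,\lceil x_k\rceil\}$ has mean $x_k$, and at most $|A|+1$ pure strategies occur.

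A *flow strategy* for **P2** is any distribution on $L$ whose arc-traversal probabilities satisfy

$$y_k\le g(p_k,w^*)/m\quad\text{for all }k\in A. \tag{1}$$

If $w^*=1$, some cut consists of at most $m$ arcs with $p_k=1$, and the game is trivial. One minimum cut computation recognizes this case. Suppose, then, that $w^*<1$. By concavity of $h_p$,

$$g(p,w)=\sup_{j\ge0}\left[j+\frac{w-h_p(j)}{p(1-p)^j}\right],$$

where only $j=0$ is used if $p=1$. Let $\tilde g\le g$ be the maximum over $j\le m$. Either $\tilde g=g$ or both exceed $m+1$, so replacing $g$ by $\tilde g$ does not change $w^*$.

The minimum cut capacity under $\tilde g$ is continuous and strictly increasing in $w$, and is zero at $w=0$. Hence it equals $m$ exactly at $w^*$, and $w^*>0$. Binary search among $0$, $1$ and the numbers $h_{p_k}(j)$, $j\le m$, finds consecutive breakpoints $w'\le w^*<w''$. Between them every capacity is affine in $w$, so $w^*$ is the optimal value of a linear program.

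**Problem LP1**

$$\begin{aligned}&\min_{\mathbf y,w}\ w\\ &\text{subject to}\quad F\mathbf y=\mathbf b\\ &\qquad 0\le my_k\le\tilde g(p_k,w)\quad\text{for all }k\in A\\ &\qquad w'\le w\le w''.\end{aligned}$$

Decomposing an optimal $\mathbf y$ gives a flow strategy. Thus $O(\log(2m|A|))$ maximum flows and one linear program produce $w^*$ and both strategies.

### 2.2. A Product Inequality

Against a flow strategy, **P1** may do better by leaving the cut. We now bound the gain. Throughout this subsection, fix $w\in(0,1)$ and put

$$W=-\ln(1-w),\qquad \xi=\frac{w}{1-w}=e^W-1,\qquad \epsilon=\rho-1,\qquad \kappa=1-\epsilon\xi=\frac{1-\rho w}{1-w}.$$

Here $\epsilon>0.09$ and $1/\epsilon<11.1$. We assume that $\kappa>0$.

Define the *effective probability* $\pi(p)=w/g(p,w)$, which is the detection probability obtained per interdictor at level $w$. Our goal is Lemma 4, a union bound in terms of effective probabilities.

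Call $p$ *high* if $p\ge w$, *medium* if $1-\sqrt{1-w}\le p<w$, and *low* otherwise. A high $p$ has $\pi(p)=p$. Put

$$\sigma=\frac{W+W^2/32}{w},\qquad \sigma'=\frac{W+W^2/8}{w}.$$

Both exceed 1.

**Lemma 1.** *Let $p<1$ and $a=-\ln(1-p)$. Then $a\,g(p,w)\le W+a^2/8$, regardless of the sign of $\kappa$. In particular, $a\le\sigma\pi(p)$ if $p$ is low, and $a\le\sigma'\pi(p)$ if $p$ is low or medium.*

**Proof.** Write $g(p,w)=j+u$ with $j$ an integer and $0\le u<1$. Hoeffding's (1963) lemma for a Bernoulli variable states that $1-u+ue^{-a}\le\exp(-ua+a^2/8)$. Hence

$$e^{-W}=e^{-ja}(1-u+ue^{-a})\le\exp\bigl(-(j+u)a+a^2/8\bigr).$$

This proves the first claim. The others follow because $a<W/2$ for low $p$ and $a<W$ for medium $p$. ∎

Medium probabilities determine the constant $\rho$, so they need an exact treatment.

**Lemma 2.** *Every medium $p$ satisfies $\pi(p)\ge w/2\ge1-\pi(p)/p$. Moreover, there is a medium $p_0$ such that, with $\pi_0=\pi(p_0)$:*

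*(a) $1-p\ge(1-p_0)\exp\left(-\dfrac{\pi(p)-\pi_0}{1-\pi_0}\right)$ for every medium $p$;*

*(b) $1-p_0\ge\kappa(1-\pi_0)$;*

*(c) $\pi_0>2w/3$, and $\pi_0>0.694\,w$ if $w\ge0.8$.*

**Proof.** On the interval $1-\sqrt{1-w}\le p\le w$ we have $g(p,w)=1+(w-p)/(p(1-p))\in[1,2]$. Write $\pi=\pi(p)$ and $\tau=1-\pi/p$. Then

$$\pi=\frac{wp(1-p)}{w-p^2},\qquad \tau=\frac{p(w-p)}{w-p^2}=p\left(1-\frac\pi w\right).$$

Since $\pi\ge w/2$, we get $0\le\tau\le p/2\le w/2$. This is the first assertion.

With $a=-\ln(1-p)$, differentiation gives

$$\frac{d\pi}{da}=(1-\tau)(1-2\tau)>0,\qquad \frac{d\tau}{dp}=\frac{w\bigl((1-p)^2-(1-w)\bigr)}{(w-p^2)^2}\le0 .$$

Thus $a$ is an increasing concave function of $\pi\in[w/2,w]$.

The two expressions for $\tau$ give $\tau(1-\tau)=\pi(1-\pi/w)$, and hence

$$3\tau-2\tau^2=3\pi(1-\pi/w)+\tau^2 .$$

This quantity exceeds $\pi$ at $\pi=2w/3$ and vanishes at $\pi=w$. It therefore equals $\pi$ at some $\pi_0\in(2w/3,w)$. Let $p_0$ be the corresponding probability. At this point $d\pi/da=1-\pi_0$, and (a) is the tangent inequality for the concave function $a$.

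For the rest of the proof, $\tau\in(0,1/2)$ is evaluated at $p_0$. The preceding relations give

$$\pi_0=\tau(3-2\tau),\qquad p_0=\frac{\pi_0}{1-\tau},\qquad \frac{\pi_0}{w}=\frac{2-\tau}{3-2\tau},$$

$$w=\frac{\tau(3-2\tau)^2}{2-\tau},\qquad 1-w=\frac{2(1-\tau)(1-4\tau+2\tau^2)}{2-\tau}.$$

Consequently

$$\frac1\xi\left(1-\frac{1-p_0}{1-\pi_0}\right)=\frac{2\tau(1-4\tau+2\tau^2)}{(1-\tau)(1-2\tau)(3-2\tau)} .$$

The right side is at most $\epsilon$, by the polynomial identity

$$\epsilon(1-\tau)(1-2\tau)(3-2\tau)-2\tau(1-4\tau+2\tau^2)=\left(\tau-\frac{3-\sqrt5}{4}\right)^2\left(6\sqrt5-6-4\rho\tau\right),$$

whose last factor is positive for $\tau<1/2$. This proves (b).

The expressions for $w$ and $\pi_0/w$ both increase with $\tau$ on $(0,1/2)$. At $\tau=0.215$ they equal $0.7955\ldots$ and $0.6945\ldots$, respectively. This proves (c). ∎

Let $\psi(R)=Re^{1-R}$. The inequality $e^{y-1}\ge y$, applied to $y=R(1-\Pi)$, gives

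$$e^{-R\Pi}\ge\psi(R)(1-\Pi)\quad\text{for all real }\Pi. \tag{2}$$

**Lemma 3.** *If $w\le7/8$, then $\sigma\le1/(1-\pi_0)$ and $\psi(\sigma)\ge\kappa$. If $w\ge7/8$, then $\psi(\sigma')\ge\kappa$.*

**Proof.** First let $w\le7/8$, so that $W<2.08$. Since $1/\sigma\ge(w/W)(1-W/32)$,

$$\frac{1-1/\sigma}{w}\le\frac1w-\frac1W+\frac1{32}.$$

The right side increases with $W$, because its derivative is $W^{-2}-(2\sinh(W/2))^{-2}>0$. It equals $0.6599\ldots$ at $w=0.8$ and $0.6932\ldots$ at $w=7/8$. Lemma 2(c) now gives $1-1/\sigma\le\pi_0$, which is the first claim.

For the second claim, put $u=\sigma-1$ and $J=W/u+W/3$. Then

$$1-\psi(\sigma)=\int_0^u re^{-r}\,dr\le\int_0^u\frac{r\,dr}{(1+r/3)^3}=\frac{u^2}{2(1+u/3)^2}=\frac{W^2}{2J^2}.$$

Since $1-\kappa=\epsilon(e^W-1)$, it suffices to show that

$$2J^2\,\frac{e^W-1}{W^2}\ge11.1. \tag{3}$$

We have $W/w=W/2+(W/2)\coth(W/2)\le1+W/2+W^2/12$. Therefore

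$$u\le W\left(\frac{17}{32}+\frac{19W}{192}+\frac{W^2}{384}\right)\le W(0.532+0.105W),$$

and so

$$J\ge\frac1{0.532+0.105W}+\frac W3 .$$

By the arithmetic-geometric mean inequality, this lower bound is at least $2/\sqrt{0.315}-0.532/0.315>1.87$. For $W\ge1$ it is increasing and exceeds $1.9$.

If $W\le1$, then $(e^W-1)/W^2\ge1/W+1/2+W/6\ge5/3$, and the left side of (3) exceeds $11.6$. For $W\ge1$, we use the global minimum of $(e^W-1)/W^2$. It occurs at the positive root $W_0$ of $W=2(1-e^{-W})$, which lies in $(1.593,1.594)$, and equals $1/(W_0(2-W_0))>1.54$. The left side of (3) then exceeds $2(1.9)^2(1.54)>11.11$.

Finally, let $w\ge7/8$. Since $\kappa>0$, we have $7\le\xi<11.1$ and $W<2.5$. Regard $\sigma'=(1+1/\xi)(W+W^2/8)$ as a function of $\xi$. It equals $2.994\ldots$ at $\xi=7$, and its derivative is at most $(1+W/4)/\xi<1/4$. Hence $\sigma'\le3+(\xi-7)/4$. The function $\psi$ decreases on $[1,\infty)$ and is convex on $[2,\infty)$, so its tangent at 3 gives

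$$\psi(\sigma')\ge e^{-2}\left(3-\frac{\xi-7}2\right)\ge0.40-0.07(\xi-7)\ge1-0.09\,\xi\ge\kappa. \qquad ∎$$

**Lemma 4.** *For every finite list $p_1,\ldots,p_n\in(0,1]$, with repetitions allowed,*

$$\prod_{i=1}^n(1-p_i)\ge\kappa\left(1-\sum_{i=1}^n\pi(p_i)\right).$$

**Proof.** Suppose not, and take a shortest counterexample. It is nonempty because $\kappa\le1$. Put $\pi_i=\pi(p_i)$, $\Pi=\sum_{i=1}^n\pi_i$ and $\Pi_i=\Pi-\pi_i$. The list with entry $i$ removed satisfies the inequality, so the full product is at least

$$\kappa(1-p_i)(1-\Pi_i)=\kappa\bigl(1-\Pi+\pi_i-p_i(1-\Pi_i)\bigr).$$

It follows that $\Pi_i<1-\pi_i/p_i$ for every $i$. The right side is zero for a high entry, so no entry is high. By the first assertion of Lemma 2, at most one entry is medium.

If $w\ge7/8$, Lemma 1 bounds the product below by $e^{-\sigma'\Pi}$. If $w<7/8$ and all entries are low, it gives the bound $e^{-\sigma\Pi}$. In both cases, (2) and Lemma 3 show that the product is at least $\kappa(1-\Pi)$. Here we use $\Pi<1$, which holds in any counterexample.

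In the remaining case, $w<7/8$ and exactly one entry is medium. Lemmas 1 and 3 give $1-p_i\ge\exp(-\pi_i/(1-\pi_0))$ for each low entry. Applying Lemma 2(a) to the medium entry, and then Lemma 2(b), gives

$$\prod_i(1-p_i)\ge(1-p_0)\exp\left(-\frac{\Pi-\pi_0}{1-\pi_0}\right)\ge(1-p_0)\frac{1-\Pi}{1-\pi_0}\ge\kappa(1-\Pi).$$

Every case is contradictory. ∎

### 2.3. The Value of the Game

**Theorem 1.** *For every network, all detection probabilities, every $m\ge1$ and every payoff with $ARC\le POF\le IND$, the value $v^*$ of $Q_{m,POF}$ satisfies*

$$w^*\le v^*\le\rho w^*.$$

*The cut strategy guarantees at least $w^*$. If $w^*<1$, every flow strategy concedes at most $\rho w^*$. The level $w^*$ and strategies with these guarantees can be computed in deterministic polynomial time.*

**Proof.** The computation was described in Section 2.1. Every path contains an arc $k\in A_C$. Under the cut strategy, the expected payoff on that path is at least

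$$E\bigl(1-(1-p_k)^{z_k}\bigr)=h_{p_k}(x_k)=w^*.$$

The upper bound is trivial if $\rho w^*\ge1$. Otherwise, take $w=w^*$ in Section 2.2, so that $\kappa>0$. Fix any pure strategy $\mathbf z$ and draw $l$ from a flow strategy. By (1),

$$E\sum_{k\in A(l)}z_k\pi(p_k)=\sum_{k\in A}z_ky_k\pi(p_k)\le\frac{w^*}{m}\sum_{k\in A}z_k\le w^*.$$

Apply Lemma 4 to the list containing $z_k$ copies of $p_k$ for each $k\in A(l)$, and take expectations:

$$E\bigl(1-IND(\mathbf z,l)\bigr)\ge\kappa(1-w^*)=1-\rho w^*.$$

Since $POF\le IND$, the result follows. ∎

Suppose that Washburn and Wood's condition $m\mathbf x^*\le\mathbf 1$ holds. At $w=m/f$, we have $g(p_k,w)\ge w/p_k$ on all arcs, with equality on their minimum cut. Hence $w^*=m/f$, which is their exact value. On that cut our strategy has their marginals $m\mathbf x^*$, and their evader's strategy satisfies (1).

The gap also closes when all detection probabilities are small. Suppose that $-\ln(1-p_k)\le\bar a$ for all $k$, and put $W=-\ln(1-w^*)$. Lemma 1 and (1) show that the expectation of $-\sum_{k\in A(l)}z_k\ln(1-p_k)$ is at most $W+\bar a^2/8$. By Jensen's inequality, every flow strategy concedes at most

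$$1-(1-w^*)e^{-\bar a^2/8}\le w^*+(1-w^*)\,\bar a^2/8 .$$

## 3. LIMITS ON FURTHER IMPROVEMENT

This section concerns $Q_{m,IND}$.

### 3.1. Sharpness of the Constant

A *minimal cut* is an inclusion-minimal set of arcs that meets every path in $L$. No strategy confined to one minimal cut $D$ guarantees more than $w^*$. To see this, suppose that such a strategy guarantees $w$. For each $k\in D$, some path meets $D$ only in $k$. Hence $w\le E\,h_{p_k}(z_k)\le h_{p_k}(Ez_k)$, and so $Ez_k\ge g(p_k,w)$. Since $D$ contains the forward arcs of a cut, $c(w)\le m$.

**Theorem 2.** *For every $\rho'<\rho$ there are an integer $m$ and networks $G_1,G_2$ with the following properties. The networks have equal minimum cut capacities whenever arc capacities are a common function of the detection probability. In particular, they have the same $w^*$. The value of $Q_{m,IND}$ exceeds $\rho'w^*$ on $G_1$ and equals $w^*$ on $G_2$.*

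**Proof.** Take a rational $p\in(1/2,1)$, and put $q=1-p$ and $w=p^2/(p^2+q^2)$. Then $1<2w<2$ and

$$h_p(2w)=p+pq(2w-1)=w,$$

so $g(p,w)=2w$. Choose $n$ so that $m=2wn$ is an integer.

The network $G_1$ has $n$ intermediate nodes. Each has one arc from $s$ with detection probability $p$, and two arcs to $t$ with detection probability 1. Obtain $G_2$ by merging the intermediate nodes. If the two kinds of arc have capacities $u_1$ and $u_2$, both networks have minimum cut capacity $n\min\{u_1,2u_2\}$. In both, therefore, $c(w)=m$ and $w^*=w$.

On $G_1$, let **P1** choose $m-n$ intermediate nodes uniformly and inspect both arcs leaving each of them. At every other intermediate node he inspects the entering arc. This uses $m$ interdictors and gives every path the payoff

$$p+q(2w-1)=w\left(1+\frac{q^2(p-q)}{p^2}\right).$$

At $p=(\sqrt5-1)/2$ we have $q=p^2$ and $p-q=p^3$, so the factor in parentheses is $1+p^5=\rho$. A nearby rational $p$ gives a factor above $\rho'$.

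On $G_2$, let **P2** choose his two arcs uniformly and independently. If **P1** puts $nx$ interdictors on the arcs leaving $s$, where $0\le x\le2w$, the probability of escape is at least

$$\bigl(1-h_p(x)\bigr)(1-w+x/2).$$

This expression is concave on $[0,1]$ and on $[1,2w]$. It equals $1-w$ at $x=0$ and at $x=2w$. At $x=1$ it equals $q(3/2-w)$, which is at least $1-w$ because $p^2+q^2\ge2pq$. The value on $G_2$ is thus at most $w$, and Theorem 1 gives equality. ∎

So $\rho$ cannot be reduced for strategies confined to one minimal cut. Nor can it be reduced for any estimate of the value that uses only $m$ and minimum cut capacities of the kind in Theorem 2.

### 3.2. Hardness of Approximation

We use the gap hardness of maximum cut (Håstad 2001). There is a constant $\eta>0$ for which the following task is NP-hard. Given a graph $H$ with $M$ edges, multiple edges allowed, and an integer $K\le M$, distinguish $K^*\ge K$ from $K^*\le K-\eta M$, where $K^*$ is the size of a maximum cut of $H$.

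**Theorem 3.** *There is a constant $\delta>0$ such that it is NP-hard to distinguish instances of $Q_{m,IND}$ with value at least $7/8$ from instances with value at most $7/8-\delta$. Here $m$ is part of the input and is written in unary. The statement holds for acyclic networks whose paths have at most three arcs and whose detection probabilities lie in $\{1/2,3/4,1\}$.*

**Proof.** Orient the edges of $H$ arbitrarily. Besides $s$ and $t$, create a node for each nonisolated vertex and each edge of $H$. For each edge $e=(i,j)$, add the five *routes* of Table I. An entry $r\times p$ means $r$ parallel arcs with detection probability $p$.

**Table I.** Routes for the edge $e=(i,j)$

| Route | Nodes | Arcs added at successive steps |
|---|---|---|
| 1 | $s,i,e,t$ | $4\times\frac12,\quad16\times1,\quad4\times\frac12$ |
| 2 | $s,j,e,t$ | $3\times\frac12,\quad6\times\frac34,\quad3\times\frac12$ |
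| 3 | $s,i,t$ | $4\times\frac12,\quad6\times\frac34$ |
| 4 | $s,j,t$ | $4\times\frac12,\quad6\times\frac34$ |
| 5 | $s,e,t$ | $6\times\frac34,\quad4\times\frac12$ |

For each intermediate node $v$, pool all its arcs of probability $1/2$ into one bundle $B_v$ of parallel arcs. The other arcs of a route form its *private bundle*. Take two copies of this network, sharing only $s$ and $t$, and set $m=104M-2K$. There are $10M$ routes. Every $s$-$t$ path follows one route, using one arc from each of its pooled and private bundles.

*Suppose that $K^*\ge K$.* Label the vertices by $n_i\in\{0,1\}$ according to a maximum cut, and set $n_e=n_i$ for $e=(i,j)$. A fair coin decides which copy receives these labels. The other copy receives the complementary labels. Put $n_v$ interdictors on each arc of $B_v$, and let $n$ be the sum of the labels along a route.

On route 1, inspect every private arc once if $n=0$, and inspect none if $n=2$. The escape probabilities are $0$ and $1/4$, with average $1/8$. On the other routes, use 10, 6 or 4 private interdictors when $n=0$, 1 or 2, respectively. Spread them as evenly as possible over the six arcs, in uniformly random order. The escape probability is $1/8$ in each case.

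Over both copies, route 1 accounts for 24 interdictors, and each of routes 3–5 accounts for 20. Route 2 accounts for 18 if $e$ is cut and 20 otherwise. The total is $104M-2K^*\le m$, so the value is at least $7/8$.

*For an upper bound,* let **P2** pick a uniform arc from every bundle and a uniform route, all independently. He follows that route along the picked arcs. Fix a pure strategy of **P1**, and let $n_v$ be the number of interdictors on the picked arc of $B_v$. For each route, let $n$ be the sum of its values $n_v$, and let $\zeta$ be the number of interdictors on its picked private arc. Give the route the cost

$$\begin{cases}32\cdot2^{-n}0^{\zeta}+4n+16\zeta&\text{for route 1},\\ 32\cdot2^{-n}4^{-\zeta}+3n+6\zeta&\text{for route 2},\\ 32\cdot2^{-n}4^{-\zeta}+4n+6\zeta&\text{for routes 3–5}.\end{cases}$$

The first term is 32 times the escape probability. In the sum of the other terms over all routes, each picked arc is weighted by the size of its bundle. The expected total cost is therefore at most $320MS+m$, where $S$ is **P2**'s probability of escape.

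Minimizing over integers $\zeta\ge0$ gives the following costs.

| $n$ | 0 | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|---|
| Route 1 | 16 | 20 | 16 | 16 | 18 | $\ge20$ |
| Route 2 | 14 | 13 | 14 | 13 | 14 | $\ge15$ |
| Routes 3–5 | 14 | 14 | 16 | 16 | 18 | $\ge20$ |

The five routes of an edge cost at least 71 in total. They cost at least 72 unless $n_i,n_j,n_e\in\{0,1\}$ and $n_i=n_e\ne n_j$. In that case the edge crosses the cut of $H$ defined by $\{i:n_i=0\}$. Each copy thus costs at least $72M-K^*$, and

$$S\ge\frac{2(72M-K^*)-m}{320M}=\frac18+\frac{K-K^*}{160M}.$$

The theorem follows with $\delta=\eta/160$. ∎

## 4. THE DEPENDENT-DETECTION MODEL

In $Q_{m,MAX}$ a second interdictor on an arc is useless, so the cut strategy of Section 2 does not apply. We start instead from the inequality

$$MAX(\mathbf z,l)\le\theta+\sum_{k\in A(l)}(p_k-\theta)^+z_k,\qquad\theta\ge0. \tag{4}$$

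This threshold bound is familiar from robust optimization (Bertsimas and Sim 2003). It suggests letting **P2** choose a random threshold from $\Theta=\{0\}\cup\{p_k:k\in A\}$, with a separate flow for each threshold.

**Problem LP2**

$$\begin{aligned}&\bar v=\min\ \sum_{\theta\in\Theta}\theta\lambda_\theta+m\mu\\ &\text{subject to}\quad F\mathbf y^\theta=\lambda_\theta\mathbf b,\quad\mathbf y^\theta\ge\mathbf 0,\quad\lambda_\theta\ge0\quad\text{for all }\theta\in\Theta\\ &\qquad\sum_{\theta\in\Theta}(p_k-\theta)^+y_k^\theta\le\mu\quad\text{for all }k\in A\\ &\qquad\sum_{\theta\in\Theta}\lambda_\theta=1.\end{aligned}$$

Clearly $0<\bar v\le1$. Let **P2** choose $\theta$ with probability $\lambda_\theta$ and then a path from the unit flow $\mathbf y^\theta/\lambda_\theta$. By (4), he concedes at most $\bar v$.

By linear programming duality, the optimal multipliers $\mathbf x\ge\mathbf 0$ of the arc constraints satisfy $\sum_kx_k=m$ and

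$$\theta+\sum_{k\in A(l)}(p_k-\theta)^+x_k\ge\bar v\quad\text{for all }l\in L \tag{5}$$

and all $\theta\in\Theta$. The left side is affine between consecutive points of $\Theta$ and increasing beyond the last one. Hence (5) holds for all $\theta\ge0$.

Rounding $\mathbf x$ independently gives $(1-1/e)\bar v$, by the usual correlation-gap calculation (see Agrawal et al. 2010). We do better by reserving part of the budget for a cut.

To respect the budget, we use a theorem of Srinivasan (2001). Given $\bar{\mathbf x}\in[0,1]^A$ with $\sum_k\bar x_k\le m$, one can sample in polynomial time a set of at most $m$ arcs that misses each fixed $T\subseteq A$ with probability at most $\prod_{k\in T}(1-\bar x_k)$. (A dummy element makes the sum integral.)

Let $\omega=0.56714\ldots$ solve $\omega=e^{-\omega}$.

**Theorem 4.** *For every network, all detection probabilities and every $m\ge1$, the value of $Q_{m,MAX}$ lies between $(1-\omega^2)\bar v$ and $\bar v$, where $1-\omega^2>0.678$. A strategy for* **P2** *that concedes at most $\bar v$ can be computed in polynomial time. A strategy for* **P1** *that guarantees $(1-\omega^2)\bar v$ can be sampled in polynomial time.*

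**Proof.** Only **P1**'s strategy remains to be given. Put $\gamma=1-\omega=1-e^{-\omega}$, and give arc $k$ the length $(p_k-\gamma\bar v)^+x_k$. By (5), the distance from $s$ to $t$ is at least $\omega\bar v$.

For $r$ uniform on $[0,\omega\bar v)$, consider the cut whose source side consists of the nodes within distance $r$ of $s$. An arc of length zero is never a forward arc. Any other arc is a forward arc with probability at most its length divided by $\omega\bar v$. One of these at most $|N|$ cuts, say $C$, therefore satisfies

$$p_k>\gamma\bar v\ \text{ for all }k\in A_C,\qquad\sum_{k\in A_C}\frac1{p_k-\gamma\bar v}\le\frac m{\omega\bar v}.$$

Set $\alpha_k=\min\{1,\gamma\omega\bar v/(p_k-\gamma\bar v)\}$ on $A_C$ and $\alpha_k=0$ elsewhere. Then $\sum_k\alpha_k\le\gamma m$. The numbers

$$\bar x_k=1-(1-\alpha_k)e^{-\omega x_k}\le\alpha_k+\omega x_k$$

sum to at most $m$. **P1** inspects a set sampled from $\bar{\mathbf x}$ by Srinivasan's method.

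Fix a path $l$ and an arc $k_0\in A(l)\cap A_C$, and write $p=p_{k_0}$ and $\alpha=\alpha_{k_0}$. Let $X$ equal $p$ with probability $\alpha$, and 0 otherwise. Independently, mark each $k\in A(l)$ with probability $1-e^{-\omega x_k}$. Let $Y$ be the largest detection probability of a marked arc, or 0 if none is marked. For each $r\ge0$, apply the sampling guarantee to $T_r=\{k\in A(l):p_k>r\}$. It shows that the payoff exceeds $r$ with probability at least $P(\max\{X,Y\}>r)$. The expected payoff is thus at least $E\max\{X,Y\}$.

Write $x(T_r)=\sum_{k\in T_r}x_k$. For $0\le\theta\le1$, concavity gives

$$E(Y-\theta)^+=\int_\theta^1\bigl(1-e^{-\omega x(T_r)}\bigr)\,dr\ge\gamma\int_\theta^1\min\{1,x(T_r)\}\,dr .$$

Let $\theta'$ be the least $r\ge\theta$ with $x(T_r)\le1$. The last integral equals $\theta'-\theta+\sum_{k\in A(l)}(p_k-\theta')^+x_k$, which is at least $\bar v-\theta$ by (5). Hence $E(Y-\theta)^+\ge\gamma(\bar v-\theta)^+$. Conditioning on $X$ gives

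$$E\max\{X,Y\}\ge(1-\alpha)\gamma\bar v+\alpha\bigl(p+\gamma(\bar v-p)^+\bigr)=\gamma\bar v+\alpha\bigl(p-\gamma\min\{p,\bar v\}\bigr).$$

If $\alpha<1$, the last term is at least $\alpha(p-\gamma\bar v)=\gamma\omega\bar v$. If $\alpha=1$, it is at least $\omega p\ge\gamma\omega\bar v$. The expected payoff is therefore at least $\gamma(1+\omega)\bar v=(1-\omega^2)\bar v$. ∎

## 5. CONCLUSIONS AND RECOMMENDATIONS

When detections are independent and interdictors may share arcs, a simple rule is nearly optimal for every force size: choose the cut on which the available interdictors can sustain the highest common detection probability. The rule obtains more than 91.7% of the value of the game. The associated flow certifies this and gives the evader a strategy with the same approximation factor. The factor $\rho$ is exactly the worst-case cost of defending one minimal cut, and no polynomial-time approximation scheme for the value exists unless P = NP.

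Several questions remain. Theorem 3 does not show that $\rho$ is optimal among all polynomial-time algorithms, and the network $G_1$ suggests studying strategies that alternate locally between cuts. We do not know whether the constant $0.678$ for dependent detections is sharp. Our guarantees also do not cover independent detections with a limit of one interdictor per arc, or interdictors of several types.
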